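# A Short Proof of the Convergence Rates for Multivariate Smoothing Splines

Claude

*Autonomous unpublished manuscript*

Let $\sigma_\lambda$ be the thin plate smoothing spline of order $m>d/2$ fitted to values of $f\in H^m(\Omega)$ at $n$ quasi-uniform points of a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, observed with centered i.i.d. errors of variance $v^2$. Utreras proved that

$$E[|f-\sigma_\lambda|_{j,\Omega}^2]\le C\big[\lambda^{(m-j)/m}|f|_{m,\Omega}^2+v^2/(n\lambda^{(2j+d)/2m})\big]$$

for $0\le j\le m$ and $n^{-2m/d}\le\lambda\le\lambda_0$. We derive this theorem from one pointwise inequality, obtained by examining a function near its maximum on a cone. The proof uses no eigenvalues, no polynomial interpolation and no covering lemma. Of quasi-uniformity it needs only that the fill distance is $O(n^{-1/d})$.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain (a connected open set) and let $m>d/2$ be an integer. For $G\subset\mathbb R^d$ put

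$$|u|_{j,G}^2=\int_G|\nabla^ju|^2\,dx,\qquad |\nabla^ju|^2=\sum_{i_1,\dots,i_j=1}^d\left|\frac{\partial^ju}{\partial x_{i_1}\cdots\partial x_{i_j}}\right|^2. \tag{1.1}$$

We abbreviate $|u|_{m,\mathbb R^d}$ to $|u|_m$ and write $X=D^{-m}L^2(\mathbb R^d)$ for the space of distributions whose derivatives of order $m$ are square integrable. Its elements are locally in $H^m$, and hence continuous.

A function $f\in H^m(\Omega)$ is observed at distinct points $t_1,\dots,t_n\in\Omega$ in the form

$$z_i=f(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.2}$$

where the $\varepsilon_i$ are uncorrelated (for instance, i.i.d.), with mean zero and variance $v^2$. The smoothing spline $\sigma_\lambda$, $\lambda>0$, is the minimizer over $X$ of

$$\lambda|u|_m^2+\frac1n\sum_{i=1}^n(u(t_i)-z_i)^2. \tag{1.3}$$

It exists and is unique when the points are unisolvent, that is, when no nonzero polynomial of degree less than $m$ vanishes at all of them (Duchon [7]). The spacing of the points is measured by

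$$h_{\max}=\sup_{x\in\Omega}\min_i|x-t_i|,\qquad h_{\min}=\min_{i\ne k}|t_i-t_k|.$$

Error bounds for smoothing splines were obtained by Ragozin [14] for $d=1$, and by Cox [6] for a penalty taken over a bounded domain. For (1.3) they were conjectured by Wahba [16] and proved by Utreras [15, Theorem 1.1] under the condition $h_{\max}/h_{\min}\le B$. Later refinements appear in [2, 12]. We give a short proof of Utreras' theorem in the following slightly more general form.

**THEOREM 1.1.** *Let $\Omega$ be a bounded domain with Lipschitz boundary satisfying a uniform cone condition, let $m>d/2$, and let $A>0$. There are positive constants $\lambda_0,P_0,Q_0$, depending only on $\Omega$, $m$ and $A$, with the following property. If*

$$h_{\max}\le An^{-1/d},\qquad 0<\lambda\le\lambda_0,\qquad n\lambda^{d/2m}\ge1, \tag{1.4}$$

*then for all $f\in H^m(\Omega)$, all data of the form* (1.2), *and $j=0,\dots,m$,*

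$$E[|f-\sigma_\lambda|_{j,\Omega}^2]\le P_0\lambda^{(m-j)/m}|f|_{m,\Omega}^2+\frac{Q_0v^2}{n\lambda^{(2j+d)/2m}}. \tag{1.5}$$

*The first condition in* (1.4) *holds with $A=3B\operatorname{diam}\Omega$ whenever $h_{\max}/h_{\min}\le B$.*

The proof in [15] has two long parts. The first compares discrete and continuous norms in both directions, by means of a covering of $\Omega$ and Lagrange interpolation on perturbed unisolvent sets. The second compares the eigenvalues of the spline problem with those of two continuous problems, and then invokes the spectral asymptotics of elliptic operators. Eigenvalue bounds are still used for this purpose in recent work [3, 4].

Each part has a known alternative. The first can be replaced by a sampling inequality [2, 13, 18]. This moves the work elsewhere, since those inequalities rest on stable polynomial reproduction, local polynomial approximation and a covering. For the second, Eggermont and LaRiccia [9, Lemma 1] bound the noise term in one dimension through the norm of point evaluation. They then need a separate theorem comparing discrete and continuous norms.

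We use their idea for the noise. Our contribution is a direct proof of one local inequality, Theorem 3.2, which supplies both the sampling inequality and the bound on point evaluation. Apart from the existence of the spline, we quote only textbook facts about Sobolev spaces, none of which involves the data points.

Section 2 lists these facts and Section 3 proves the local inequality. Section 4 treats exact data. Section 5 adds the noise and completes the proof of Theorem 1.1.

## 2. Basic Properties

Let $G$ be a bounded Lipschitz domain and let $u\in H^m(G)$. In this section $C$ depends only on $m$ and the domain.

The interpolation inequality for intermediate derivatives [1, Theorem 4.14] reads

$$r^{2j}|u|_{j,G}^2\le C\big(|u|_{0,G}^2+r^{2m}|u|_{m,G}^2\big),\qquad 0<r\le1,\quad 0\le j\le m. \tag{2.1}$$

As $m$ and $d$ are integers, $m-d/2\ge1/2$. Hence $H^m(G)$ is continuously embedded in the Hölder space $C^{0,1/2}(\overline G)$ [1, Theorem 5.4]. By (2.1), the $H^m(G)$ norm of $u$ is at most a constant times $\max_{\overline G}|u|+|u|_{m,G}$. Therefore

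$$|u(y)-u(t)|\le C|y-t|^{1/2}\Big(\max_{\overline G}|u|+|u|_{m,G}\Big),\qquad y,t\in\overline G. \tag{2.2}$$

Next, every $f\in H^m(\Omega)$ has an extension $F\in X$ such that

$$|F|_m^2\le C|f|_{m,\Omega}^2 \tag{2.3}$$

(cf. [8]). Indeed, there is a polynomial $p$ of degree less than $m$ with $\|f-p\|_{H^m(\Omega)}\le C|f|_{m,\Omega}$ [5, Theorem 3.1.1], and there is a bounded extension operator $\mathcal E:H^m(\Omega)\to H^m(\mathbb R^d)$ [1, Theorem 4.32]. Take $F=p+\mathcal E(f-p)$.

We measure errors with the quadratic part of (1.3). With $(\cdot,\cdot)_m$ denoting the bilinear form of $|\cdot|_m^2$, put

$$\langle u,w\rangle_\lambda=\lambda(u,w)_m+\frac1n\sum_{i=1}^nu(t_i)w(t_i),\qquad \|u\|_\lambda^2=\langle u,u\rangle_\lambda. \tag{2.4}$$

For unisolvent points this is an inner product on $X$. In that case let $S\mathbf y$ be the smoothing spline for the data $\mathbf y\in\mathbb R^n$. Setting the first variation of (1.3) equal to zero gives

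$$\langle S\mathbf y,w\rangle_\lambda=\frac1n\sum_{i=1}^ny_iw(t_i)\qquad\text{for all }w\in X. \tag{2.5}$$

In particular, $S$ is linear.

## 3. Discrete and Continuous Norms

A *cone* with vertex $x$, height $R$ and angle $\theta$ is a set

$$\{x+s\zeta:\ 0\le s\le R,\ |\zeta|=1,\ \zeta\cdot\xi\ge\cos\theta\},$$

where $\xi$ is a unit vector. The cone condition provides $R_0>0$ and $\theta>0$ such that each $x\in\Omega$ is the vertex of a cone of height $R_0$ and angle $\theta$ contained in $\Omega$. We may assume $\theta<\pi/2$. Cones are then compact and convex, and their interiors are Lipschitz domains. We write $B(x,R)$ for the closed ball with center $x$ and radius $R$.

The first lemma finds a ball of fixed relative size on which every value of a function controls its maximum.

**LEMMA 3.1.** *There is $\delta>0$, depending only on $d$, $m$ and $\theta$, such that for every cone $K$ of height $R$ and angle $\theta$, and every $u\in H^m(K)$, some closed ball $D\subset K$ of radius $\delta R$ satisfies*

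$$\max_K|u|\le2|u(t)|+R^{m-d/2}|u|_{m,K}\qquad\text{for all }t\in D. \tag{3.1}$$

*Proof.* The statement is invariant under isometries and dilations, so let $K$ be a fixed cone of height $1$. Fix a closed ball $D_0\subset K$ of positive radius. Fix also $\eta\in(0,1)$ with $C(2\eta)^{1/2}\le1/2$, where $C$ is the constant of (2.2) for $K$.

Let $|u|$ attain its maximum over $K$ at $y$, and put $D=(1-\eta)y+\eta D_0$. This ball lies in $K$ by convexity, and its radius $\delta$ does not depend on $u$. Each $t\in D$ satisfies $|y-t|\le\eta\operatorname{diam}K\le2\eta$, so (2.2) gives

$$|u(y)|\le|u(t)|+\tfrac12\big(|u(y)|+|u|_{m,K}\big).$$

This is (3.1). ∎

Looking near a maximum point is the usual way to construct norming sets for polynomials; see [10] and [17, Chapter 3]. Here the device is applied to $u$ itself, with (2.2) in place of the Bernstein or Markov inequality.

For the rest of the paper we set

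$$r=\lambda^{1/2m},\qquad R=\frac{2Ar}{\delta},\qquad \lambda_0=\min\Big\{1,\frac{\delta R_0}{2A}\Big\}^{2m}. \tag{3.2}$$

Then (1.4) implies $r\le1$, $R\le R_0$ and $h_{\max}\le An^{-1/d}\le Ar$. The constants $C_1,C_2,C_3$ below depend only on $\Omega$, $m$ and $A$.

For $u\in X$ define a measure $\nu_u$ on $\mathbb R^d$ by

$$\nu_u(G)=\lambda|u|_{m,G}^2+\frac1n\sum_{t_i\in G}u(t_i)^2.$$

Its total mass is $\|u\|_\lambda^2$.

**THEOREM 3.2.** *Under the hypotheses of Theorem* 1.1, *including* (1.4), *all $u\in X$ and $x\in\Omega$ satisfy*

$$u(x)^2\le C_1r^{-d}\,\nu_u(B(x,R)). \tag{3.3}$$

*Proof.* Take a cone $K\subset\Omega$ with vertex $x$, height $R$ and angle $\theta$. Let $D=B(c,2Ar)\subset K$ be the ball given by Lemma 3.1, and let $N$ be the number of data points in $D$.

Every point of $B(c,Ar)$ is within $h_{\max}\le Ar$ of a data point, and that data point lies in $D$. Thus $N$ balls of radius $h_{\max}$ cover $B(c,Ar)$. Comparing volumes,

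$$N\ge(Ar/h_{\max})^d\ge nr^d.$$

Now square (3.1) and average over these $N$ points:

$$u(x)^2\le\frac{8}{nr^d}\sum_{t_i\in D}u(t_i)^2+2R^{2m-d}|u|_{m,K}^2.$$

We have $D\subset K\subset B(x,R)$ and $R^{2m-d}=(2A/\delta)^{2m-d}\lambda r^{-d}$. Hence (3.3) holds with $C_1=\max\{8,\,2(2A/\delta)^{2m-d}\}$. ∎

**COROLLARY 3.3.** *Under the same hypotheses, every $u\in X$ satisfies*

$$\sup_\Omega u^2\le C_1\lambda^{-d/2m}\|u\|_\lambda^2, \tag{3.4}$$

$$|u|_{j,\Omega}^2\le C_2\lambda^{-j/m}\|u\|_\lambda^2,\qquad 0\le j\le m. \tag{3.5}$$

*Proof.* Bounding $\nu_u(B(x,R))$ by the total mass gives (3.4). Next integrate (3.3) over $\Omega$. With $V_d$ the volume of the unit ball, Fubini's theorem yields

$$|u|_{0,\Omega}^2\le C_1r^{-d}\int_{\mathbb R^d}\nu_u(B(x,R))\,dx=C_1V_d(2A/\delta)^d\|u\|_\lambda^2.$$

Since also $r^{2m}|u|_{m,\Omega}^2\le\|u\|_\lambda^2$, (3.5) follows from (2.1). ∎

Integration of a pointwise estimate on cones, in place of a covering, is used by Krieg, Novak and Sonnleitner [11, Section 3] to bound the error of moving least squares.

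*Remark.* A polynomial $p$ of degree less than $m$ that vanishes at all the $t_i$ has $\|p\|_\lambda=0$, and so $p=0$ by (3.4). Thus (1.4) implies unisolvence, and the splines used below are well defined.

## 4. The Error for Exact Data

Let $\mathbf f=(f(t_1),\dots,f(t_n))$, and let $F$ be the extension of $f$ in (2.3).

**LEMMA 4.1.** *For unisolvent points,*

$$\|F-S\mathbf f\|_\lambda^2\le C_3\lambda|f|_{m,\Omega}^2. \tag{4.1}$$

*Proof.* Put $b=F-S\mathbf f$. By (2.4) and (2.5), $\langle b,w\rangle_\lambda=\lambda(F,w)_m$ for all $w\in X$. Taking $w=b$ gives

$$\|b\|_\lambda^2\le\lambda|F|_m|b|_m\le\lambda^{1/2}|F|_m\|b\|_\lambda.$$

Hence $\|b\|_\lambda^2\le\lambda|F|_m^2$, and (2.3) applies. ∎

This estimate is classical; compare [6, 16] and [15, Lemma 2.2].

## 5. The Error for Noisy Data

Let $s_i=S\mathbf e_i$ be the smoothing spline for the $i$th unit vector of $\mathbb R^n$.

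**LEMMA 5.1.** *Under the hypotheses of Theorem* 3.2,

$$\|s_i\|_\lambda^2\le\frac{C_1}{n^2\lambda^{d/2m}},\qquad i=1,\dots,n. \tag{5.1}$$

*Proof.* Use (2.5) with $w=s_i$, and then (3.4):

$$\|s_i\|_\lambda^2=\frac1n\,s_i(t_i)\le\frac1n\big(C_1\lambda^{-d/2m}\big)^{1/2}\|s_i\|_\lambda.\qquad∎$$

This is the reproducing kernel argument of [9, Section 2], carried out in the discrete inner product (2.4). There the representer of evaluation at $t_i$ is exactly $ns_i$.

*Proof of Theorem* 1.1. By linearity,

$$F-\sigma_\lambda=(F-S\mathbf f)-\sum_{i=1}^n\varepsilon_is_i.$$

The errors are centered and uncorrelated, so all cross terms in the squared norm have expectation zero. Lemmas 4.1 and 5.1 give

$$E[\|F-\sigma_\lambda\|_\lambda^2]=\|F-S\mathbf f\|_\lambda^2+v^2\sum_{i=1}^n\|s_i\|_\lambda^2\le C_3\lambda|f|_{m,\Omega}^2+\frac{C_1v^2}{n\lambda^{d/2m}}. \tag{5.2}$$

Apply (3.5) to $u=F-\sigma_\lambda$, which equals $f-\sigma_\lambda$ on $\Omega$, and take expectations. This proves (1.5) with $P_0=C_2C_3$ and $Q_0=C_1C_2$.

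Finally, suppose that $h_{\max}/h_{\min}\le B$. The $n$ balls $B(t_i,h_{\min}/2)$ have disjoint interiors and lie in $B(t_1,\frac32\operatorname{diam}\Omega)$. Comparing volumes gives $nh_{\min}^d\le(3\operatorname{diam}\Omega)^d$, and therefore $h_{\max}\le3B(\operatorname{diam}\Omega)\,n^{-1/d}$. ∎

*Remark.* The diagonal entries of the influence matrix $(s_k(t_i))_{i,k}$ are $s_i(t_i)=n\|s_i\|_\lambda^2$. By Lemma 5.1 its trace is at most $C_1\lambda^{-d/2m}$. In [15] this trace bound is deduced from the eigenvalue estimates of Theorem 5.3 there. Those two-sided estimates are a separate result, which we neither use nor reprove.

Balancing the two terms of (1.5) gives the usual rate (cf. [15, Corollary 6.1]).

**COROLLARY 5.2.** *Let $\Omega$, $m$, $f$ and the data be as in Theorem* 1.1, *with $h_{\max}\le An^{-1/d}$. Put $\lambda^*=n^{-2m/(2m+d)}$, and let $n$ be so large that $\lambda^*\le\lambda_0$. Then*

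$$E[|f-\sigma_{\lambda^*}|_{j,\Omega}^2]\le\big(P_0|f|_{m,\Omega}^2+Q_0v^2\big)\,n^{-2(m-j)/(2m+d)},\qquad 0\le j\le m.$$

*Proof.* We have $n(\lambda^*)^{d/2m}=n^{2m/(2m+d)}\ge1$, so (1.5) applies. ∎

## References

1. R. A. Adams, "Sobolev Spaces," Academic Press, New York, 1975.
2. R. Arcangéli, M. C. López de Silanes, and J. J. Torrens, An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing, *Numer. Math.* **107** (2007), 181–211.
3. P. Bach, Truly optimal low rank thin plate spline smoothing using a truncated Demmler–Reinsch basis, arXiv:2609.30046, 2026.
4. Z. Chen, W. Zhang, and J. Zou, Stochastic convergence of regularized solutions and their finite element approximations to inverse source problems, arXiv:2104.02352, 2021.
5. P. G. Ciarlet, "The Finite Element Method for Elliptic Problems," North-Holland, Amsterdam, 1978.
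6. D. D. Cox, Multivariate smoothing spline functions, *SIAM J. Numer. Anal.* **21** (1984), 789–813.
7. J. Duchon, Splines minimizing rotation-invariant semi-norms in Sobolev spaces, *in* "Constructive Theory of Functions of Several Variables," Lecture Notes in Mathematics, Vol. 571, pp. 85–100, Springer, Berlin, 1977.
8. J. Duchon, Sur l'erreur d'interpolation des fonctions de plusieurs variables par les $D^m$-splines, *RAIRO Anal. Numér.* **12** (1978), 325–334.
9. P. P. B. Eggermont and V. N. LaRiccia, Uniform error bounds for smoothing splines, *in* "High Dimensional Probability," IMS Lecture Notes–Monograph Series, Vol. 51, pp. 220–237, 2006.
10. K. Jetter, J. Stöckler, and J. D. Ward, Error estimates for scattered data interpolation on spheres, *Math. Comp.* **68** (1999), 733–747.
11. D. Krieg, E. Novak, and M. Sonnleitner, Recovery of Sobolev functions restricted to iid sampling, arXiv:2108.02055, 2021.
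12. M. C. López de Silanes and R. Arcangéli, Sur la convergence des $D^m$-splines d'ajustement pour des données exactes ou bruitées, *Rev. Mat. Univ. Complut. Madrid* **4**, Nos. 2–3 (1991).
13. F. J. Narcowich, J. D. Ward, and H. Wendland, Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting, *Math. Comp.* **74** (2005), 743–763.
14. D. L. Ragozin, Error bounds for derivative estimates based on spline smoothing of exact or noisy data, *J. Approx. Theory* **37** (1983), 335–355.
15. F. I. Utreras, Convergence rates for multivariate smoothing spline functions, *J. Approx. Theory* **52** (1988), 1–27.
16. G. Wahba, Convergence rates of "thin plate" smoothing splines when the data are noisy, *in* "Smoothing Techniques for Curve Estimation," Lecture Notes in Mathematics, Vol. 757, Springer, Berlin, 1979.
17. H. Wendland, "Scattered Data Approximation," Cambridge University Press, Cambridge, 2005.
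18. H. Wendland and C. Rieger, Approximate interpolation with applications to selecting smoothing parameters, *Numer. Math.* **101** (2005), 643–662.
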